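\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Npca}{N_{\mathrm{PCA}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Nearly Tight Probabilistic Guarantees for\\ Scenario-Induced Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data-driven uncertainty set protects a robust decision to the extent that it covers future realizations. This paper asks how many scenarios are needed for the box aligned with their principal components to cover a new realization in $\R^m$ with probability $1-\epsilon$, at confidence $1-\beta$, under every distribution. Cheramin et al.\ (2021) state that $O((m+\ln(1/\beta))/\epsilon)$ scenarios suffice. We show that this statement fails, because the same scenarios determine both the directions and the widths of the box, and that $\Omega((m^2+\ln(1/\beta))/\epsilon)$ scenarios are necessary. We then prove that $O((m^2\ln m+m\log^*(1/\epsilon)+\ln(1/\beta))/\epsilon)$ scenarios suffice, where $\log^*$ is the iterated logarithm. This guarantee needs no sample splitting, eigenvalue gap, or moment assumption, and it replaces the term $m^2\ln(1/\epsilon)$ of the Vapnik--Chervonenkis bound by $m\log^*(1/\epsilon)$. It extends to all boxes whose directions are semialgebraic functions of the sample mean and covariance. For that class, we prove that each of its terms is necessary, including the iterated logarithm.
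\end{abstract}

\section{Introduction}

A decision taken before its data are known must be protected against outcomes that have not yet been observed. Robust optimization (RO) provides this protection by requiring feasibility at every point of an uncertainty set (Ben-Tal and Nemirovski 1998, Bertsimas and Sim 2004). If the set contains a new realization with probability $1-\epsilon$, then every robustly feasible decision remains feasible with at least that probability. When the set is built from historical scenarios, the decision-maker therefore needs to know how many scenarios secure this coverage.

Principal component analysis (PCA) is a common way to adapt the shape of the set to correlated data. Ning and You (2018) and Vaes and Charitopoulos (2022) combined it with kernel smoothing. Cheramin et al.\ (2021) proposed the smallest box that is aligned with the sample principal directions and contains all scenarios. They stated two distribution-free sample sizes for this box, both nearly linear in the dimension, and listed their improvement as an open direction.

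Three approaches to such guarantees are available. The first exploits the fact that a few scenarios determine the set. It goes back to Wilks (1941) and Wald (1943), underlies the scenario approach (Campi and Garatti 2008, Margellos et al.\ 2014), and was recently sharpened by Calafiore (2026). It covers boxes with fixed directions, whereas principal directions move with every scenario. The second learns the shape from one part of the data and calibrates the size on another (Hong et al.\ 2021, Chen et al.\ 2026). It gives strong guarantees, but for a different set. The third is uniform convergence (Blumer et al.\ 1989). To our knowledge it gives the best valid bound for the PCA box, namely
\begin{equation}\label{eq:vc}
O\Big(\frac1\epsilon\Big(m^2\ln m+m^2\ln\frac1\epsilon+\ln\frac1\beta\Big)\Big)
\end{equation}
scenarios in dimension $m$ at confidence $1-\beta$.

This paper makes three contributions.
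\begin{enumerate}
\item We prove that the number of scenarios $\Npca$ required by the PCA box satisfies
\begin{equation}\label{eq:main}
\frac c\epsilon\Big(m^2+\ln\frac1\beta\Big)\ \le\ \Npca\ \le\ \frac C\epsilon\Big(m^2\ln m+m\log^*\frac1\epsilon+\ln\frac1\beta\Big)
\end{equation}
for absolute constants $c,C>0$. The upper bound improves on \eqref{eq:vc}. Its proof shows that the sample moments can reveal the presence or absence of only a few scenarios.
\item We give the lower bound with explicit constants. It disproves Theorem 2 and Corollary 1 of Cheramin et al.\ (2021), already in the dimension of their knapsack experiments.
\item We extend the upper bound to a general class of moment-based direction rules and show that it is optimal for this class up to an absolute constant.
\end{enumerate}

Section \ref{sec:sets} defines the uncertainty sets and the class of rules. Section \ref{sec:upper} proves the probabilistic guarantee. Section \ref{sec:lower} proves the lower bound for PCA, and Section \ref{sec:sharp} proves optimality for the general class. Section \ref{sec:conclusion} concludes.

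\medskip
\noindent\textbf{Notation}\\
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $e_i$ is the $i$th unit vector. The restriction of a vector $\sigma$ to an index set $I$ is $\sigma_I$. The number $\log^*x$ counts how often $\log_2$ must be applied to $x$ to reach a value at most $1$. Throughout, $m\ge2$, $0<\epsilon\le1/10$, and $0<\beta\le1/2$. Implied constants are absolute, except in limits where a construction parameter ($\delta$, $\tau$, or $\zeta$) tends to zero with everything else fixed.

\section{Scenario-Induced Uncertainty Sets}\label{sec:sets}

\subsection{The PCA Box and Its Stated Guarantees}

Let $\Sc=(s_1,\dots,s_N)$ be independent scenarios from a Borel probability measure $\mu$ on $\R^m$. An orthonormal basis $d_1,\dots,d_m$ defines the box
\[
\U(\Sc)=\Big\{u:\ \min_{j\in[N]}d_i^\top s_j\le d_i^\top u\le\max_{j\in[N]}d_i^\top s_j,\ \ \forall i\in[m]\Big\}
\]
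and its violation probability $V=\mu(\R^m\setminus\U(\Sc))$. When the $d_i$ are eigenvectors of the sample covariance matrix, this is the set $\U_{\mathrm{PCA}}(\Sc,m)$ of Cheramin et al.\ (2021). For a rule $d$ that selects the basis, let $N_d$ be the smallest positive integer such that $\Prob\{V>\epsilon\}\le\beta$ for all $\mu$ and all $N\ge N_d$.

In this notation, Theorem 2 of Cheramin et al.\ (2021) states that
\begin{equation}\label{eq:claim}
\Npca\le\Big\lceil\frac1\epsilon\,\frac e{e-1}\Big(2m-1+\ln\frac1\beta\Big)\Big\rceil,
\end{equation}
and their Corollary 1 states a bound of order $(m/\epsilon)\ln(m/\beta)$. Both arguments treat the directions as independent of $\Sc$. This causes no difficulty when $m=1$, which is the case of their Theorem 3.

For data-dependent directions, one can count subsets instead. Half-spaces have VC dimension $m+1$, and a box is an intersection of $2m$ half-spaces. By Sauer's lemma, boxes of arbitrary orientation therefore cut out at most
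\begin{equation}\label{eq:sauer}
(n+1)^{2m(m+1)}
\end{equation}
subsets of any $n$ points. The argument of Blumer et al.\ (1989) turns this count into \eqref{eq:vc}.

\subsection{Moment-Based Direction Rules}

The principal directions depend on the data only through the moment vector
\[
T=\frac1N\sum_{j=1}^N(s_j,\ s_js_j^\top)\in\R^D,\qquad D=m(m+3)/2.
\]
A \emph{direction rule} is a Borel map from $t\in\R^D$ to an orthonormal basis $d_1(t),\dots,d_m(t)$, and its box uses the basis at $t=T$. A \emph{test} is a function $t\mapsto\sgn(w^\top d_i(t))$ with fixed $i\in[m]$ and $w\in\R^m$. The rule has \emph{complexity at most $\Gamma$} if each test is determined by the signs of at most $e^\Gamma$ polynomials in $t$ of degree at most $e^\Gamma$. The polynomials may depend on the test.

To make PCA a rule, we sort the eigenvalues in nonincreasing order and take the orthonormal echelon basis of each eigenspace. This is the unique orthonormal basis whose first nonzero entries are positive and occur in strictly increasing positions. The convention affects the box only when eigenvalues coincide.

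The next lemma follows the counting method of Goldberg and Jerrum (1995).

\begin{lemma}\label{lem:count}
(a) PCA has complexity $O(m^4\ln m)$.

(b) Let a rule have complexity at most $\Gamma$, where $\Gamma\ge m$, and put $G=8\Gamma^3$. Any list of $P\ge1$ translated tests $t\mapsto\sgn(w^\top d_i(t+y))$, each with its own $i$, $w$, and $y$, takes at most $(eP)^G$ values on $\R^D$.
\end{lemma}

\begin{proof}
(a) Write $t=(\bar s,M)$. The condition $w^\top d_i(t)>0$ says that there are $Q\in\R^{m\times m}$ and $\lambda_1\ge\dots\ge\lambda_m$ that satisfy the echelon convention and
\[
Q^\top Q=I,\qquad (M-\bar s\bar s^\top)Q=Q\diag(\lambda),\qquad w^\top Qe_i>0.
\]
The convention is a Boolean condition on the signs of the entries of $Q$ and of the differences $\lambda_l-\lambda_{l+1}$. The formula thus has $O(m^2)$ variables and $O(m^2)$ polynomials of degree at most $3$. An existential formula with $a$ quantified variables, $b$ free variables, and $p$ polynomials of degree at most $\kappa$, where $\kappa\ge2$, is equivalent to a quantifier-free formula with $(p\kappa)^{O(ab)}$ polynomials of degree $(p\kappa)^{O(a)}$ (Renegar 1992, Theorem 1.2). Applying this to $w$ and $-w$ proves (a).

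(b) Any $p$ polynomials of degree at most $\kappa$ in $D$ variables have at most $(8e\kappa p)^D$ sign vectors in $\{-1,0,1\}^p$ (Warren 1968; see Goldberg and Jerrum 1995 for the version with zeros). Since $D\le2\Gamma^2$ and $\Gamma\ge2$, the logarithm of the number of values is at most $D(\ln P+2\Gamma+4)\le G\ln(eP)$.
\end{proof}

\section{Probabilistic Guarantees}\label{sec:upper}

In this section, we fix a rule of complexity at most $\Gamma$, where $\Gamma\ge m$, and keep $G=8\Gamma^3$. The usual double-sampling argument pairs each scenario with an independent copy. A box with large violation probability then identifies the copy in many pairs. We show that the moment vector helps to identify the copy only in a small set of pairs. We apply the count \eqref{eq:sauer} to those pairs alone and treat the others by a sequential argument.

\subsection{Exposed Indices}

Let $\sigma$ be uniform on $\{-1,1\}^N$, and let $T=t_0+\sum_j\sigma_j\phi_j$ for fixed $t_0,\phi_j\in\R^D$. Fix a list $Y$ of $P\ge1$ tests and an integer $\ell\ge1$. A \emph{record} is an event of the form
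\[
E=\{Y(T)=y,\ \sigma_I=b\}.
\]
An index $j$ is \emph{exposed} if some record satisfies $j\notin I$, $\Prob(E)\ge2^{-\ell}$, and $|\E[\sigma_j\mid E]|>1/2$.

There are many records, and each index may be exposed by a different one. Even so, few indices are exposed. The proof resembles the lower bound for the index problem in one-way communication (Kremer et al.\ 1999), and it uses Maurey's sampling argument (Pisier 1981).

\begin{lemma}\label{lem:exposed}
The number of exposed indices is $O(G\ell(\ell+\ln P))$.
\end{lemma}

\begin{proof}
Put $M=2^{\ell+8}$, $q=512\ell$, and $r=\lfloor18G\ln(eMP)\rfloor+1$. It suffices to show that there is no set $F$ of $qr$ exposed indices. Suppose that there is one. For $j\in F$, choose a record $E_j$ that exposes $j$, with index set $I_j$, and a sign $\xi_j$ such that $\xi_j\E[\sigma_j\mid E_j]>1/2$. Since $2^{-\ell}\le\Prob(E_j)\le2^{-|I_j|}$, we have $|I_j|\le\ell$.

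Let $R$ be a uniformly random $r$-element subset of $F$, independent of $\sigma$. For a given $R$ and $j\in R$, define
\[
g_j=\frac{\Prob(E_j\mid\sigma_R)}{\Prob(E_j)},\qquad
\bar g_j=\frac{\Prob(E_j\mid\sigma_{R\setminus\{j\}})}{\Prob(E_j)}.
\]
Write $\E_j$ for expectation conditional on $j\in R$. Then $0\le g_j\le2\bar g_j$, $\E_jg_j=1$, and $\E_j[\xi_j\sigma_jg_j]>1/2$.

We first show that $g_j$ can be truncated. The law of $\sigma$ given $E_j$ has relative entropy $\ln(1/\Prob(E_j))\le\ell$ with respect to the uniform law. By subadditivity of entropy, the relative entropies of its marginals on disjoint index sets sum to at most $\ell$. Given $j\in R$, the set $R\setminus\{j\}$ is distributed as any one of $q$ disjoint random $(r-1)$-element subsets of $F\setminus\{j\}$. The marginal on $R\setminus\{j\}$, whose density is $\bar g_j$, therefore has expected relative entropy at most $\ell/q=1/512$. The inequalities of Pinsker and Jensen give $\E_j(\bar g_j-1)_+\le1/32$, and hence
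\begin{equation}\label{eq:trunc}
\E_j(g_j-2)_+\le1/16.
\end{equation}
Moreover, $\Prob(I_j\cap R\ne\emptyset\mid j\in R)\le\ell(r-1)/(qr-1)\le1/512$.

We next approximate $g_j$ by sampling. Draw $M$ further independent uniform sign vectors, and overwrite their coordinates in $R$ by $\sigma_R$. Call the resulting vectors $\sigma^1,\dots,\sigma^M$, and put
\[
\tilde g_j=\frac1{M\,\Prob(E_j)}\sum_{a=1}^M\mathbf 1\{\sigma^a\in E_j\}.
\]
Given $R$ and $\sigma_R$, this variable has mean $g_j$ and variance at most $g_j/(M\Prob(E_j))\le g_j/256$. Thus
\begin{equation}\label{eq:sample}
\E_j|\tilde g_j-g_j|\le1/16.
\end{equation}
Define $v_j=\xi_j(\min\{\tilde g_j,2\}-1)$ if $I_j\cap R=\emptyset$, and $v_j=0$ otherwise. Then $|v_j|\le1$. By \eqref{eq:trunc}, \eqref{eq:sample}, and $\E_j\sigma_j=0$,
\[
\E_j[\sigma_jv_j]>\frac12-\frac1{16}-\frac1{16}-\frac1{512}>\frac13,
\qquad\text{so}\qquad \E\sum_{j\in R}\sigma_jv_j>\frac r3.
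\]

Now fix $R$ and the coordinates of $\sigma^1,\dots,\sigma^M$ outside $R$. If $I_j\cap R=\emptyset$, the event $\sigma^a\in E_j$ depends on $\sigma_R$ only through $Y(\sum_{i\in R}\sigma_i\phi_i+y_a)$, where $y_a=t_0+\sum_{i\notin R}\sigma_i^a\phi_i$ is fixed. By Lemma \ref{lem:count}(b), the vector $v\in[-1,1]^R$ takes at most $(eMP)^G$ values. For any $K$ fixed vectors in $[-1,1]^r$, the expected largest inner product with a uniform sign vector is at most $\sqrt{2r\ln K}$ (Massart 2000). Therefore $r/3<\sqrt{2rG\ln(eMP)}$, which contradicts the choice of $r$.
\end{proof}

\subsection{A Sufficient Number of Scenarios}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that every direction rule of complexity at most $\Gamma$, where $\Gamma\ge m$, satisfies
\[
N_d\le\frac C\epsilon\Big(m^2\ln\Gamma+m\log^*\frac1\epsilon+\ln\frac1\beta\Big).
\]
\end{theorem}

\begin{proof}
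Put $k=\lfloor\epsilon N/4\rfloor$. We may assume $k\ge2$, so that $N\le8k/\epsilon$.

\emph{Step 1: Symmetrization.} Draw $N$ further independent points $s'_1,\dots,s'_N$ from $\mu$, called ghosts. Call $j$ \emph{missed} if $s_j'\notin\U(\Sc)$. Given $\Sc$ with $V>\epsilon$, the number of missed indices is binomial with mean at least $4k\ge8$. By Chebyshev's inequality, it is at least $2k$ with probability at least $1/2$. Hence
\begin{equation}\label{eq:ghost}
\Prob\{V>\epsilon\}\le2\,\Prob\{\text{at least $2k$ indices are missed}\}.
\end{equation}
We may generate both samples by drawing independent points $z_j^{+},z_j^{-}$ from $\mu$ and uniform signs $\sigma_j$, and setting $s_j=z_j^{\sigma_j}$ and $s'_j=z_j^{-\sigma_j}$. From now on we condition on the points $z_j^\pm$. The moment vector then has the form $T=t_0+\sum_j\sigma_j\phi_j$.

\emph{Step 2: Layers.} For $J\subseteq[N]$ with $n=|J|\ge2$, let $Y_J$ be the list of the $P=4mn^2$ tests $\sgn((z-z')^\top d_i(t))$, where $i\in[m]$ and $z,z'$ range over the $2n$ points with index in $J$. The value $Y_J(T)$ determines the order of these points along every direction. Choose $\ell=k+2+\lceil G\log_2(eP)\rceil$. By Lemma \ref{lem:count}(b),
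\begin{equation}\label{eq:rare}
(\text{number of values of }Y_J)\cdot2^{-\ell}\le2^{-k-2}.
\end{equation}
Let $J'$ be the set of indices in $J$ that are exposed for $Y_J$ and $\ell$. By Lemma \ref{lem:exposed},
\[
|J'|\le A(\log_2n)^2,\qquad\text{where }A=(k\Gamma)^{c_1}
\]
and $c_1\ge30$ is an absolute constant. In particular, $A\ge\max\{2^{60},8k\}$.

Start from $J_0=[N]$, and set $J_{l+1}=J_l'$ as long as $|J_l|>A^2$. These sets do not depend on $\sigma$. Put $x_l=\sqrt{|J_l|/A}$, so that $x_0\le1/\epsilon$. Whenever a step is taken from $J_l$, we have $x_l>\sqrt A\ge2^{30}$ and
\[
x_{l+1}\le\log_2(Ax_l^2)\le4\log_2x_l.
\]
Two consecutive steps thus give $x_{l+2}\le4\log_2(4\log_2x_l)\le\log_2x_l$. The process therefore stops after $L\le2\log^*(1/\epsilon)$ steps, with $|J_L|\le A^2$. We call $J_l\setminus J_{l+1}$ layer $l$, for $0\le l<L$.

\emph{Step 3: Missed indices outside $J_L$.} We may assume $L\ge1$ in this step. A \emph{schedule} assigns a number of guesses to each layer and each of the $2m$ signed directions $\pm d_i$. It has $k$ guesses in total, and no more guesses in a layer than that layer has indices. By the generating function of nonnegative integer vectors, the number of schedules is at most
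\begin{equation}\label{eq:schedules}
(9/10)^{-k}(1-9/10)^{-2mL}=10^{2mL}(10/9)^k.
\end{equation}
To execute a schedule, visit the layers in the order $L-1,\dots,0$, and within each layer visit the signed directions in a fixed order. To make a guess, consider the points $z_j^\pm$ whose index belongs to the current layer and is still unused. Select the one with the largest projection on the current direction, evaluated at $T$, and break ties by the label $(j,\pm)$. Guess that this point is the ghost of its pair, and mark its index as used.

If at least $k$ indices outside $J_L$ are missed, then some schedule makes $k$ correct guesses. To find it, remain at the current layer and direction as long as a point of that layer with unused index lies strictly beyond the corresponding bounding hyperplane of $\U(\Sc)$, and stop after $k$ guesses. Each selected point lies outside $\U(\Sc)$ and is therefore a ghost. Without the stopping rule every missed index outside $J_L$ would be used, so $k$ guesses are made.

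Now fix a schedule, and let $\pi_h$ be the probability that its first $h$ guesses are correct. Suppose that guess $h$ is made in layer $l$. Because of the order of the layers, the first $h$ guesses involve only indices in $J_l$ and are determined by $Y_{J_l}(T)$. For each value $y$, the event
\[
E_y=\{Y_{J_l}(T)=y\text{ and the first $h-1$ guesses are correct}\}
\]
is thus a record, whose index set consists of the first $h-1$ used indices. The index of guess $h$ is determined by $y$, is not in this set, and is not exposed for $Y_{J_l}$ and its parameter $\ell$. If $\Prob(E_y)\ge2^{-\ell}$, guess $h$ is therefore correct with conditional probability at most $3/4$. By \eqref{eq:rare}, the other events $E_y$ have total probability at most $2^{-k-2}$. Consequently
\[
\pi_h\le\tfrac34\pi_{h-1}+2^{-k-2},\qquad\text{and so}\qquad \pi_k\le(3/4)^k+2^{-k}\le2(3/4)^k.
\]
By \eqref{eq:schedules}, the probability that at least $k$ indices outside $J_L$ are missed is at most $2\cdot10^{2mL}(5/6)^k$.

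\emph{Step 4: Missed indices in $J_L$.} By \eqref{eq:sauer}, boxes cut out at most $(2A^2+1)^{2m(m+1)}$ subsets of the points with index in $J_L$. A fixed subset that omits a point from at least $k$ pairs contains all $s_j$, $j\in J_L$, with probability at most $2^{-k}$. The union bound, Step 3, and \eqref{eq:ghost} give
\[
\Prob\{V>\epsilon\}\le4\cdot10^{4m\log^*(1/\epsilon)}(5/6)^k+2(2A^2+1)^{2m(m+1)}2^{-k}.
\]
For an absolute constant $c_2$, the logarithm of $(2A^2+1)^{2m(m+1)}$ is at most
\[
c_2m^2(\ln k+\ln\Gamma)\le k/4+c_2m^2\big(\ln(4c_2m^2)+\ln\Gamma\big)=k/4+O(m^2\ln\Gamma).
\]
Both terms of the bound are therefore at most $\beta/2$ once $k$ exceeds a sufficiently large absolute multiple of $m^2\ln\Gamma+m\log^*(1/\epsilon)+\ln(1/\beta)$.
\end{proof}

The guarantee concerns the set itself. It therefore holds simultaneously for all static and adaptive RO models that use this set.

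\section{Necessary Number of Scenarios for PCA}\label{sec:lower}

In this section, we construct about $m^2/2$ points such that the PCA box excludes each of them unless it has been observed. The construction uses two familiar effects. Eigenvectors of a graded matrix approach its regression directions (see Stewart 2001), and least squares shrinks the residuals of observed points (see Gibbs and Cand\`es 2025 for the resulting undercoverage in regression). We arrange for the second effect to occur separately for nearly every pair of coordinates.

For $\delta,\tau\in(0,1)$, define $\Delta=\diag(\tau,\tau^2,\dots,\tau^m)$ and
\[
p_0=0,\qquad p_1=e_1,\qquad p_{ik}=(1-\delta^i)e_i+\delta^ie_k\quad(1\le k<i\le m).
\]
Groups $0$ and $1$ consist of $p_0$ and $p_1$, respectively, and group $i\ge2$ consists of the points $p_{ik}$. The images of these points under $\Delta$ are called \emph{atoms} and are grouped in the same way.

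\begin{lemma}\label{lem:exclude}
For all $m$ and $N$, there are $\delta$ and $\tau$ with the following property. If $\Sc$ is a list of $N$ atoms that meets all $m+1$ groups, then its covariance matrix has distinct eigenvalues and its PCA box contains no unobserved atom.
\end{lemma}

\begin{proof}
There are finitely many lists, so it suffices to treat one of them, for all small $\delta$ and then all small $\tau$. Let $n_i\ge1$ count the scenarios in group $i$, and let $n_{ik}$ count those equal to $\Delta p_{ik}$. Fix $i\ge2$.

\emph{Step 1: Regression on the unscaled points.} Let
\[
r(y)=y_i-\gamma_0\Big(1-\sum_{k<i}y_k\Big)-\sum_{k<i}\gamma_ky_k
\]
be the residual of the least-squares regression of coordinate $i$ on a constant and coordinates $1,\dots,i-1$. At $\delta=0$ this problem is nonsingular, so its solution is continuous there. As $\delta\to0$, we thus have $\gamma_k\to0$ for $1\le k<i$, and
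\[
\gamma_0\to\alpha:=\frac{n_i}{n_0+n_i+n_{i+1}+\dots+n_m}\in(0,1).
\]
It follows that $r\to1-\alpha>0$ on group $i$, while $r$ tends to $0$ or $-\alpha$ on each other group.

For $1\le k<i$, the sum of $y_kr(y)$ over the sample is zero. We evaluate this sum group by group.
\begin{itemize}
\item Group $0$ contributes nothing.
\item On groups $1,\dots,i-1$, we have $y_i=0$ and $y_1+\dots+y_{i-1}=1$. These groups contribute $-(H\gamma)_k$, where $\gamma=(\gamma_1,\dots,\gamma_{i-1})^\top$ and $H_{kl}$ is the sum of $y_ky_l$ over their scenarios. Note that $H\to\diag(n_1,\dots,n_{i-1})$.
\item Group $i$ contributes $\delta^in_{ik}r(p_{ik})$.
\item The later groups contribute $O(\delta^{i+1})$.
\end{itemize}
Solving these equations gives
\[
\delta^{-i}\gamma_k\to(1-\alpha)\,n_{ik}/n_k\qquad(1\le k<i).
\]
The limit is zero if $p_{ik}$ is unobserved and positive otherwise. Since $r(p_{ik})=(1-\delta^i)(1-\gamma_0)-\delta^i\gamma_k$, for all small $\delta$ every unobserved point of group $i$ has a strictly larger residual than every observed point of any group.

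\emph{Step 2: Passing to the principal directions.} Fix such a $\delta$. The unscaled sample affinely spans $\R^m$, so its covariance matrix $W$ satisfies $aI\preceq W\preceq bI$ for some $a,b>0$. The covariance matrix of $\Sc$ is $\Delta W\Delta$. By the Courant--Fischer theorem, its $l$th largest eigenvalue $\lambda_l$ lies in $[a\tau^{2l},b\tau^{2l}]$. The eigenvalues are thus distinct for small $\tau$.

Put $w=\tau^{-i}\Delta d_i$. Then
\[
w^\top Ww=\tau^{-2i}\lambda_i\in[a,b],\qquad (Ww)_k=\lambda_i\tau^{-2k}w_k\quad(k\in[m]).
\]
Hence $w$ stays bounded as $\tau\to0$, and each of its limit points $w^\circ$ is nonzero and satisfies $(Ww^\circ)_k=0$ for $k<i$ and $w^\circ_k=0$ for $k>i$. Since $W$ is positive definite, these equations define a line. By the normal equations, this line is spanned by the gradient of $r$. As $d_i^\top\Delta y=\tau^iw^\top y$, the strict separation of Step 1 holds along $d_i$ or $-d_i$ for all small $\tau$.
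\end{proof}

It remains to estimate the unobserved mass, as in the lower bound of Ehrenfeucht et al.\ (1989).

\begin{theorem}\label{thm:lower}
Let $m\ge16$, $q=\binom{m-1}2$, and $N\ge2q$. There is a distribution for which the PCA box satisfies
\[
\Prob\Big\{V\ge\frac q{4N}\Big\}\ge1-\frac{36}q-(m+1)e^{-N/(2m+2)}>\frac12.
\]
\end{theorem}

\begin{proof}
Take the atoms of Lemma \ref{lem:exclude}. Give mass $1/N$ to each of the $q$ \emph{light} atoms $\Delta p_{ik}$ with $k\ge2$. Divide the remaining mass, which is at least $1/2$, equally among the other $m+1$ atoms. There is one of these in each group, so all groups are met except with probability at most $(m+1)e^{-N/(2m+2)}$.

The number $Z$ of unobserved light atoms has mean $q(1-1/N)^N\ge q/3$. Its summands are pairwise negatively correlated because $1-2/N\le(1-1/N)^2$, so its variance is at most $q/4$. Chebyshev's inequality gives $\Prob\{Z<q/4\}\le36/q$. When all groups are met, Lemma \ref{lem:exclude} gives $V\ge Z/N$, which proves the first inequality. The second follows from $q\ge105$ and $N/(2m+2)\ge(m-4)/2$, since $36/105+17e^{-6}<1/2$.
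\end{proof}

\begin{remark}
The eigenvalues in Lemma \ref{lem:exclude} are distinct and the separation is strict. Theorem \ref{thm:lower} is therefore independent of the convention for ties. By continuity, it also holds when each atom is replaced by the uniform distribution on a sufficiently small ball. Assuming a density thus does not restore \eqref{eq:claim}.
\end{remark}

\begin{corollary}\label{cor:main}
The bounds \eqref{eq:main} hold for all $m\ge2$, $\epsilon\le1/10$, and $\beta\le1/2$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} and Lemma \ref{lem:count}(a). For the lower bound, first take two points with masses $1-2\epsilon$ and $2\epsilon$. With probability $(1-2\epsilon)^N\ge e^{-4\epsilon N}$, the box consists of the first point alone. Hence every rule satisfies
\begin{equation}\label{eq:beta}
N_d\ge\frac{\ln(1/\beta)}{4\epsilon}.
\end{equation}
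This settles the case $m<16$. For $m\ge16$, Theorem \ref{thm:lower} with $N=\lfloor q/(5\epsilon)\rfloor$ also gives $\Npca\ge q/(5\epsilon)$, and we average the two bounds.
\end{proof}

For a numerical comparison, let $\epsilon=\beta=0.05$ and $m=200$, the dimension of the knapsack instances of Cheramin et al.\ (2021). The bound \eqref{eq:claim} equals $12{,}719$, and the bound of their Corollary 1 is about $44{,}200$. By Theorem \ref{thm:lower}, there is a distribution for which a box built from $98{,}000$ scenarios still has $V>0.05$ with probability above $0.99$.

\section{Optimality for Moment-Based Rules}\label{sec:sharp}

In this section, we show that Theorem \ref{thm:upper} cannot be improved under its hypotheses. The first construction combines a coupon-collector argument with the neighborliness of cyclic polytopes (Gale 1963). The second simulates the binary search that underlies mistake bounds for thresholds (Littlestone 1988).

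\begin{theorem}\label{thm:sharp}
There is an absolute constant $c>0$ such that, whenever $m\ge4$, $\Gamma\ge m^8$, and $\epsilon\le1/\Gamma$, some direction rule of complexity at most $\Gamma$ satisfies
\[
N_d\ge\frac c\epsilon\Big(m^2\ln\Gamma+m\log^*\frac1\epsilon+\ln\frac1\beta\Big).
\]
\end{theorem}

\begin{proof}
It suffices to give a rule for each of the three terms. The last term is covered by \eqref{eq:beta}.

\emph{The term $m^2\ln\Gamma$.} Put
\[
n=\lfloor\sqrt\Gamma\rfloor\ge m^4,\qquad B=\Big\lfloor\frac{m-1}3\Big\rfloor,\qquad N=\Big\lfloor\frac{B^2\ln n}{9\epsilon}\Big\rfloor,\qquad\rho=\frac{\ln n}{8N}.
\]
Since $1/\epsilon\ge n^2$, we have $n\rho\le1/8$. Atom $a\in[n]$ has mass $\rho$. Its first $2B$ coordinates are $a,a^2,\dots,a^{2B}$, its last coordinate is $Nn^{2a}$, and its other coordinates are zero. The remaining mass lies at the origin.

If atom $a$ occurs $h_a$ times, the sample mean of the last coordinate is $\theta=\sum_ah_an^{2a}$. Call the count vector \emph{good} if all $h_a<n^2$ and at least $B^2$ atoms are unobserved. By Markov's inequality, the first condition fails with probability less than $1/8$. The number of unobserved atoms has mean at least $ne^{-2\rho N}=n^{3/4}\ge m^3$ and, by negative correlation, variance at most its mean. By Chebyshev's inequality, the second condition fails with probability at most $4/m^3\le1/16$. There are at most $n^{2n}\le e^\Gamma$ good vectors, and they give distinct values of $\theta$.

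For each such value, choose disjoint sets $K_1,\dots,K_B$, each containing $B$ unobserved atoms. Let $w_i\in\R^{2B}$ list the nonconstant coefficients of $-\prod_{a\in K_i}(x-a)^2$. On $\{0,\dots,n\}$, this polynomial attains its maximum exactly on $K_i$. For large $\kappa$, the matrix $\kappa I-(w_i^\top w_l)_{i,l}$ is the Gram matrix of some $w'_1,\dots,w'_B\in\R^B$. The vectors $(w_i,w_i',0)/\sqrt\kappa\in\R^m$ are then orthonormal, and the rule completes them to a basis. At all other values of $\theta$, the rule uses the standard basis.

This rule is determined by the signs of at most $e^\Gamma$ linear polynomials. For a good count vector, its box excludes $K_1\cup\dots\cup K_B$, so $V\ge B^2\rho>\epsilon$. This has probability greater than $1/2$, and hence $N_d>N=\Omega(m^2\ln\Gamma/\epsilon)$.

\emph{The term $m\log^*(1/\epsilon)$.} Form $B=\lfloor m/4\rfloor$ blocks of four coordinates. In each block, let $\theta$ be the sample mean of the fourth coordinate, and use the normalizations of the orthogonal vectors
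\begin{equation}\label{eq:cubic}
(\theta^2,\theta,1,0),\qquad(1,-\theta,0,0),\qquad(\theta,1,-\theta^3-\theta,0),\qquad(0,0,0,1).
\end{equation}
Use unit vectors for the leftover coordinates. Every test is then the sign of one polynomial of degree at most $3$. The \emph{score} of a point in a block is its inner product with the first vector in \eqref{eq:cubic}.

Let $n_1=1$ and $n_{l+1}=n_l(2^ln_l+1)^{n_l}$. Let $L\ge1$ be the largest integer with $n_1+\dots+n_L\le1/(100\epsilon)$. Since $n_{l+1}\le2^{3n_l^2}$, we have $L=\Omega(\log^*(1/\epsilon))$. Put $N=\lfloor BL/(41\epsilon)\rfloor$. Each block has $n_l$ atoms of level $l$, for $l\in[L]$, numbered $a=1,2,\dots$ in order of level. Each atom has mass $1/(20N)$, so their total mass is at most $1/2$. The remaining mass lies at the point that equals $(0,0,-1,0)$ in every block and zero elsewhere. An atom agrees with this point outside its own block.

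We now specify the atoms of one block. A \emph{history of length $l$} is a vector $h=(h_a)$ of counts for the atoms of levels $1,\dots,l$, in which each count at level $i$ is at most $2^in_i$. There are exactly $n_l$ histories of length $l-1$, and we use them to label the atoms of level $l$. For a history $h$ of length $l$ with $\nu$ entries, and for a small $\zeta>0$, put
\[
\theta_h=\sum_ah_a\zeta^a,\qquad \eta_h=\sum_{i=1}^l\pm3^{-i},\qquad f_h(\theta)=\eta_h-8\zeta^{-2\nu}(\theta-\theta_h)^2.
\]
The $i$th sign is positive if and only if $h$ gives a positive count to the atom labeled by its prefix of length $i-1$. Note that $|\eta_h|<1/2$. If atom $a$ has label $h$, its first three coordinates are the coefficients of $f_h$, so that its score is $f_h(\theta)$. Its fourth coordinate is $N\zeta^a$.

Suppose that the observed counts in the block form a history $h^*$ of length $L$, so that $\theta=\theta_{h^*}$. Call an atom \emph{active} if its label $h$ is a prefix of $h^*$. Each level has exactly one active atom. For an active atom, $|\theta-\theta_h|=O(\zeta^{\nu+1})$, and its score tends to $\eta_h$ as $\zeta\to0$. For an inactive atom and small $\zeta$, the first differing count gives $|\theta-\theta_h|\ge\zeta^\nu/2$, so its score is below $-1$. All other points of the support have score $-1$.

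For the active atom of level $l$, the difference $\eta_{h^*}-\eta_h$ has the sign of its leading term $\pm3^{-l}$. It is thus positive if the atom is observed and negative otherwise. Choose $\zeta$ small enough for all of the finitely many histories. Then every scenario has score below $\eta_{h^*}$, and every unobserved active atom has score above $\eta_{h^*}$. The box therefore excludes every unobserved active atom.

By Markov's inequality, the counts of a block fail to form a history with probability at most $\sum_ln_l/(20\cdot2^ln_l)\le1/20$. Given a history of length $l-1$, the atom that it labels has conditional expected count at most $2N/(20N)=1/10$. Each of the $BL$ pairs of a block and a level therefore yields an excluded atom with probability at least $0.85$. By Markov's inequality again, at least half of the pairs do so with probability at least $0.7$. In that case $V\ge BL/(40N)>\epsilon$. Hence $N_d>N=\Omega(m\log^*(1/\epsilon)/\epsilon)$.
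\end{proof}

In particular, for small $\epsilon$ the single rule \eqref{eq:cubic} in $\R^4$ requires $\Theta((\log^*(1/\epsilon)+\ln(1/\beta))/\epsilon)$ scenarios.

\section{Conclusion}\label{sec:conclusion}

Using the same scenarios for the directions and the widths of a PCA box makes the required sample size quadratic in the dimension. In return for its simple dependence on the data, however, the box avoids the factor $\ln(1/\epsilon)$ of uniform convergence. The two bounds in \eqref{eq:main} agree within a factor $O(\ln m)$ whenever $\log^*(1/\epsilon)\le m\ln m$, which includes all $m\ge4$ and $\epsilon\ge2^{-65536}$. For the class of moment-based rules, the bounds agree up to an absolute constant in the range of Theorem \ref{thm:sharp}.

Two questions remain. First, we have not determined whether PCA itself needs the factor $\ln m$ or the term $m\log^*(1/\epsilon)$. By Theorem \ref{thm:sharp}, removing either would require a property of eigenvectors beyond their algebraic complexity. Second, the constant in Theorem \ref{thm:upper} is large and has not been optimized. A version with small constants would allow a practical comparison with sample splitting.

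\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ben-Tal A, Nemirovski A (1998). Robust convex optimization. \emph{Math. Oper. Res.} 23:769--805.
\item Bertsimas D, Sim M (2004). The price of robustness. \emph{Oper. Res.} 52:35--53.
\item Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36:929--965.
\item Calafiore GC (2026). Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.
\item Campi MC, Garatti S (2008). The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.} 19:1211--1230.
\item Chen S, Zhou W, Zhu S (2026). Learning polyhedral conformal sets for robust optimization. arXiv:2605.08506.
\item Cheramin M, Chen RL-Y, Cheng J, Pinar A (2021). Data-driven robust optimization using scenario-induced uncertainty sets. arXiv:2107.04977.
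\item Ehrenfeucht A, Haussler D, Kearns M, Valiant L (1989). A general lower bound on the number of examples needed for learning. \emph{Inform. and Comput.} 82:247--261.
\item Gale D (1963). Neighborly and cyclic polytopes. \emph{Proc. Sympos. Pure Math.} 7:225--232.
\item Gibbs I, Cand\`es EJ (2025). Characterizing the training-conditional coverage of full conformal inference in high dimensions. arXiv:2502.20579.
\item Goldberg PW, Jerrum MR (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18:131--148.
\item Hong LJ, Huang Z, Lam H (2021). Learning-based robust optimization: Procedures and statistical guarantees. \emph{Management Sci.} 67:3447--3467.
\item Kremer I, Nisan N, Ron D (1999). On randomized one-round communication complexity. \emph{Comput. Complexity} 8:21--49.
\item Littlestone N (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Mach. Learn.} 2:285--318.
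\item Margellos K, Goulart P, Lygeros J (2014). On the road between robust optimization and the scenario approach for chance constrained optimization problems. \emph{IEEE Trans. Automat. Control} 59:2258--2263.
\item Massart P (2000). Some applications of concentration inequalities to statistics. \emph{Ann. Fac. Sci. Toulouse Math.} 9:245--303.
\item Ning C, You F (2018). Data-driven decision making under uncertainty integrating robust optimization with principal component analysis and kernel smoothing methods. \emph{Comput. Chem. Eng.} 112:190--210.
\item Pisier G (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.\ V.
\item Renegar J (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{J. Symbolic Comput.} 13:255--299.
\item Stewart GW (2001). On the eigensystems of graded matrices. \emph{Numer. Math.} 90:349--370.
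\item Vaes J, Charitopoulos VM (2022). A data-driven uncertainty modelling and reduction approach for energy optimisation problems. arXiv:2212.01478.
\item Wald A (1943). An extension of Wilks' method for setting tolerance limits. \emph{Ann. Math. Statist.} 14:45--55.
\item Warren HE (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133:167--178.
\item Wilks SS (1941). Determination of sample sizes for setting tolerance limits. \emph{Ann. Math. Statist.} 12:91--96.
\end{list}

\end{document}
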